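# Beneficial overfitting of ReLU networks: wrong labels can improve the test error exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks trained by gradient descent on a high-dimensional mixture can fit polluted labels and still have test error $e^{-\Theta(S)}$, where $S$ is the signal-to-noise ratio of the sample. We ask whether such a network would do better if its labels were corrected, and find that it can do much worse. For Gaussian mixtures we determine the exact error exponent as a function of the width and of the fraction of flipped labels in each class. With clean labels the error is $e^{-(1/4+o(1))S}$, against $e^{-(1/2+o(1))S}$ for the minimax rule, so the network wastes half of its sample. The loss comes from test points that activate no neuron. Wrong labels shrink this region, because each is memorized by a random half of the neurons of one sign. At width $e^{\theta S}$, flipping a random $\eta$-fraction of the labels improves the exponent exactly when $0<\eta<\min\{\theta,(2-\sqrt2)/4\}$. As $\theta$ grows, the best such exponent tends to the minimax value $1/2$.

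## 1 INTRODUCTION

Overparameterized neural networks can memorize wrong labels and still predict well. The theory of this phenomenon, called benign overfitting, treats wrong labels as damage to be contained. It is guided by a natural expectation:

- Fitting wrong labels is at best harmless, and correcting them can only help.

Xu and Gu (2023) proved benign overfitting on mixture data for a class of activations that includes ReLU. With $n$ samples in dimension $p$ and class means $\pm\mu$, their error bound is $\exp(-S/C)$, where $S=n\|\mu\|^4/p$. The unspecified constant $C$ prevents any comparison between clean and polluted labels. It also hides the cost of their main obstacle, the *dying ReLU*: they show that enough neurons are active on a typical test point, but the error rate is decided by atypical ones.

In this paper we compute the constant for ReLU networks on Gaussian mixtures. The first consequence concerns clean labels.

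- Dying ReLU costs exactly half of the sample.

On clean data, all neurons of one sign align with the mean of one class. A test point that correlates negatively with both empirical class means activates no neuron. Each mean uses only half of the data, so this is far more likely than an error of the best linear rule.

A mislabeled sample behaves differently from a clean one. The signal keeps it out of the neurons that it did not activate at initialization, so it is stored, with double weight, in a random half of the neurons of one sign. The neurons thus become different from one another, as the predictors in bagging do (Breiman, 1996), and are less likely to be inactive together. Flipping an $\eta$-fraction of the labels weakens the signal by order $\eta$ but spreads the neurons by order $\sqrt\eta$. This gives the second consequence.

- A wide ReLU network that memorizes some wrong labels generalizes exponentially better than the same network trained on the true labels.

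### 1.1 Related Works

Benign overfitting on mixtures was proved for linear classifiers by Chatterji and Long (2021), for smooth leaky networks by Frei et al. (2022), and for non-smooth, non-leaky networks by Xu and Gu (2023). Kou et al. (2023a) treat convolutional ReLU networks. For leaky ReLU and clean labels, Hashimoto (2026) shows that gradient descent converges in direction to a network with a linear decision boundary, and bounds its error from both sides. These results leave the constant in the exponent unspecified.

Label noise is known to help in other ways. Lee and Barber (2022) show that corrupted labels regularize low-dimensional linear classifiers, which cannot fit them. They ask whether a benefit persists for the misclassification rate and in high dimension. Cornacchia et al. (2021) and Huang et al. (2025) study noise that is redrawn during training. In our setting the wrong labels are fixed and all of them are fitted.

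Our analysis builds on several earlier ideas. The persistence of active neurons is due to Xu and Gu (2023), and the control of loss ratios to Chatterji and Long (2021). Kou et al. (2023b) expand ReLU neurons in the training data and show that all margins grow like $\log t$. They also show that on exactly orthogonal data the initialization determines the activation pattern. Phuong and Lampert (2021) find one neuron direction per class on orthogonally separable data. For the hinge loss, George et al. (2023) show that clean points activate most neurons of their sign after one step, while corrupted points are fitted by "carrier" neurons that they activated initially.

An exact exponent needs two further ingredients:

- We show that initially inactive neurons *stay inactive* on almost all mislabeled samples, for all time. The signal may be far smaller than a single noise inner product, so we use a maximal inequality for the Gram matrix (Proposition 4.1).
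- Near the region where all neurons are inactive, a vanishing fraction of the neurons decides the output. We count these neurons on the exponential scale (Lemma 4.8).

### 1.2 Basic Notations

All limits are taken as $n\to\infty$. The letters $c,C$ denote positive constants that do not depend on $n$. Terms $o(\cdot)$ and $O(\cdot)$ are bounded by deterministic sequences, uniformly over samples, neurons and iterations. We write $u_+=\max(u,0)$, $u_-=\max(-u,0)$ and $\Delta v(t)=v(t+1)-v(t)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

## 2 PROBLEM FORMULATION

We use the model of Xu and Gu (2023) with ReLU activation and Gaussian noise. The network is
$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\langle w_j,x\rangle_+ .$$

**Initialization.** The $a_j$ are independent uniform signs and are not trained. Independently, the $w_j^{(0)}$ are i.i.d. $N(0,\omega_{\rm init}^2I_p)$. For $s=\pm1$, put $J_s=\{j:a_j=s\}$.

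**Data Model.** The samples $x_i=y_i^\star\mu+z_i$, $i\in[n]$, are independent. Here $y_i^\star$ is a uniform sign and $z_i\sim N(0,I_p)$ is independent of it. The observed labels $y_i\in\{\pm1\}$ may depend on the whole sample in any way, but the labeled sample is independent of the initialization. The clean and polluted samples with observed label $s$ are
$$\mathcal C_s=\{i:y_i=s=y_i^\star\},\qquad \mathcal P_s=\{i:y_i=s\ne y_i^\star\}.$$
We assume $|\mathcal P_s|/n\to\eta_s$ in probability, and put $\eta=\eta_++\eta_-$. The pollution is *balanced* if $\eta_+=\eta_-$, as happens for random flips.

**Training.** We run gradient descent with stepsize $\alpha$ on
$$\hat L(W)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if_W(x_i)}\big),$$
taking the derivative of ReLU at $0$ to be $0$. The iterates are denoted by $W^{(t)}$.

**Generalization.** For a fresh clean sample $(x,y)$, let $p_{\rm err}(W)=\mathsf P(yf_W(x)\le0)$. Breaking ties with a fair coin changes this by a factor of at most $2$, which does not affect any exponent.

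**Assumption on Parameters.** Put
$$S=\frac{n\|\mu\|^4}{p},\qquad \kappa=\frac{n\|\mu\|^2}{p},\qquad h=\frac{\alpha p}{n}.$$
We assume
$$p/n^2\to\infty,\qquad \kappa\to0,\qquad S\to\infty,\tag{1a}$$
$$m/\log n\to\infty,\qquad \log m=o(n),\qquad (\log m)/S\to\theta\in[0,\infty),\tag{1b}$$
$$h\to0,\qquad 0<\omega_{\rm init}\le\alpha/\sqrt{mp},\tag{1c}$$
$$\beta:=1-\tfrac32\eta-\max(\eta_+,\eta_-)>0.\tag{1d}$$
Condition (1d) holds for all balanced pollution with $\eta<1/2$ and for all pollution with $\eta<2/5$. It implies $\eta<1/2$.

*Remark 1 (The minimax exponent).* Suppose the true labels are known, and let $v=\sum_iy_i^\star x_i$. Give $\mu$ the uniform prior on a sphere. The posterior probability of a test label $y$ is proportional to $\int e^{\langle\mu,v+yx\rangle}d\mu$, which increases with $\|v+yx\|$. Hence $\operatorname{sign}\langle v,x\rangle$ is the Bayes rule. Its risk is constant on the sphere, so it is minimax. With $\Phi$ the normal distribution function, its error is $\Phi(-\langle v,\mu\rangle/\|v\|)$. Under (1a) this equals $e^{-(1/2+o(1))S}$ with probability tending to one.

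## 3 MAIN RESULTS

Let $b=\frac12-\eta$, and let $\pi_s=\frac12+\eta_s-\eta_{-s}$ be the limiting frequency of the observed label $s$. Define $\Gamma=\min(\Gamma_1,\Gamma_2,\Gamma_3)$, where
$$\Gamma_1=\min_{s=\pm1}\frac{(b+\sqrt{2\theta\eta_s})^2}{2\pi_s},\qquad \Gamma_2=2b^2,\qquad \Gamma_3=\frac{b^2(\sqrt{\eta_+}+\sqrt{\eta_-})^2}{2(\pi_+\eta_-+\pi_-\eta_+)}.$$
The term $\Gamma_3$ is omitted if $\theta\eta_+\eta_-=0$. Finally, put
$$B_{ij}=\mathbf 1\{\langle w_j^{(0)},x_i\rangle>0\},\qquad L(t)=\log(1+ht).$$

**Theorem 3.1.** *Assume (1a)–(1d), and let $ht_n\to\infty$. With probability tending to one, the following hold for all $t\ge t_n$.*

1. *(Perfect fitting) We have $y_if_{W^{(t)}}(x_i)>0$ for every $i$, and $\hat L(W^{(t)})\le C/(1+ht)$.*

2. *(Neurons) For every $j$,*
$$w_j^{(t)}=\frac{2L(t)}{p\sqrt m}\Big(\sum_{i\in\mathcal C_{a_j}}x_i+2\sum_{i\in\mathcal P_{a_j}}B_{ij}x_i+\rho_j^{(t)}\Big),\tag{2}$$
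*where $\|\rho_j^{(t)}\|=o(\sqrt{np})$ and $\langle\rho_j^{(t)},\mu\rangle=o(n\|\mu\|^2)$.*

3. *(Generalization) The test error is*
$$p_{\rm err}(W^{(t)})=\exp\big(-(\Gamma+o(1))S\big).\tag{3}$$

**Corollary 3.1 (Clean labels waste half of the sample).** *If $\eta=0$, then $\Gamma=1/4$ for every $\theta$. Moreover, with probability tending to one, for $t\ge t_n$ every classifier that depends on $x$ only through the hidden layer $(\langle w_j^{(t)},x\rangle_+)_{j\le m}$ has error at least $e^{-(1/4+o(1))S}$.*

Since $S$ is proportional to $n$, the network needs $2n$ samples to match the exponent that the minimax rule attains with $n$.

**Corollary 3.2 (Wrong labels help).** *For balanced pollution with $\eta<1/2$,*
$$\Gamma=\min\Big\{\big(\tfrac12-\eta+\sqrt{\theta\eta}\big)^2,\ 2\big(\tfrac12-\eta\big)^2\Big\}.\tag{4}$$
*Consequently:*

1. *$\Gamma>1/4$ if and only if $0<\eta<\min\{\theta,(2-\sqrt2)/4\}$.*
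2. *If $\theta\le6-4\sqrt2$, the best noise rate is $\eta=\theta/4$, and it gives $\Gamma=(\frac12+\frac\theta4)^2$.*
3. *If $\theta>1/8$ and $\eta=1/(16\theta)$, then $\Gamma=\frac12(1-\frac1{8\theta})^2$. This tends to the minimax exponent as $\theta\to\infty$.*

For example, take $p=n^3$, $m=n$ and $S=\log n$. The error is $n^{-0.25+o(1)}$ with the true labels, and $n^{-0.4232+o(1)}$ after flipping $4\%$ of them at random.

### 3.1 Comparison with Previous Works

For ReLU and Gaussian noise, Theorem 3.1 replaces the upper bound $e^{-S/C}$ of Xu and Gu (2023) by an exact exponent. It also weakens their condition $S\gtrsim\log(mp/n)$ to $S\to\infty$, and their small unspecified noise rate to (1d). Their theorem is non-asymptotic and covers more activations and noise laws. The improvement from wrong labels already occurs under their hypotheses. These allow $p=n^3$, $m=n$ and $S$ equal to a large multiple of $\log n$, in which case $\theta>0$.

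The improvement comes from fitting the wrong labels with a nonlinear model. Deleting the randomly flipped samples would give the exponent $(1-\eta)/4$, by Corollary 3.1. The linear rule $\operatorname{sign}\langle\sum_iy_ix_i,x\rangle$ has exponent $\Gamma_2$, which decreases in $\eta$.

Both width and two-sided pollution are needed. If $\eta>0$ and $\theta=0$, then $\Gamma\le b^2<1/4$. If $\eta>0$ and only one class is polluted, then $\Gamma\le b/2<1/4$.

## 4 ANALYSIS

We first fix a good event and describe the margins. We then determine which samples activate each neuron, which gives (2). Finally we evaluate the resulting network on a test point. The statements of this section are proved in the appendices, and all of them are understood for large $n$.

### 4.1 Good Event

Let $X$ and $Z$ have columns $x_i$ and $z_i$. Put $K=X^\top X/p$ and $E=Z^\top Z/p-I$. Then
$$K-I=\frac\kappa n\,y^\star y^{\star\top}+E+F,\qquad F_{ik}=\frac{y_i^\star\langle\mu,z_k\rangle+y_k^\star\langle\mu,z_i\rangle}{p}.\tag{5}$$
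The matrix $Q=XK^{-1/2}/\sqrt p$ has orthonormal columns. Write $u_{ij}(t)=\sqrt m\langle w_j^{(t)},x_i\rangle$.

**Lemma 4.1.** *There are i.i.d. uniform signs $\varepsilon_{ij}$, independent of the labeled sample and of the $a_j$, such that the following event $\mathcal E$ has probability tending to one. For all $i,j,k,s$:*

*(i) $|\mathcal P_s|=\eta_sn+o(n)$, $|\mathcal C_s|=(\frac12-\eta_{-s})n+o(n)$, $|J_s|=m/2+o(m)$, and $\sum_{j\in J_s}B_{ij}=m/4+o(m)$.*

*(ii) Every $q\times q$ principal submatrix of $E$ has norm at most $C\sqrt{q\log(en/q)/p}$, and $F_{ik}=o(\kappa/n)$.*

*(iii) $u_{ij}(0)=o(h\kappa)$ and $\|w_j^{(0)}\|\le2\alpha/\sqrt m$.*

*(iv) $2B_{ij}=1+\varepsilon_{ij}$ for all but $o(n)$ indices $i$, and the sum of $\varepsilon_{ij}$ over each of the four sets $\mathcal C_\pm,\mathcal P_\pm$ is $o(n)$.*

From now on we work on $\mathcal E$. Since $\sqrt{n/p}=\kappa/\sqrt S$ and $n/\sqrt p\to0$, part (ii) gives
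$$\|E\|\le C\kappa/\sqrt S,\qquad \|K-I\|\le2\kappa,\qquad \max_i\sum_k|(K-I)_{ik}|=o(1).\tag{6}$$

### 4.2 Margins and Coefficients

Let $M_i(t)=y_if_{W^{(t)}}(x_i)$ and $g_i(t)=1/(1+e^{M_i(t)})$. Define
$$\Lambda_i(t)=h\sum_{\tau<t}g_i(\tau),\qquad c_{ij}(t)=h\sum_{\tau<t}g_i(\tau)\mathbf 1\{u_{ij}(\tau)>0\}.$$
In these variables, gradient descent reads
$$w_j^{(t)}=w_j^{(0)}+\frac1{p\sqrt m}\sum_ia_jy_ic_{ij}(t)x_i.\tag{7}$$
Therefore
$$u_{ij}(t)=u_{ij}(0)+a_jy_ic_{ij}(t)+r_{ij}(t),\qquad r_{ij}(t):=a_j\sum_k(K-I)_{ik}y_kc_{kj}(t),\tag{8}$$
and $M_i(t)=\frac1m\sum_ja_jy_i(u_{ij}(t))_+$. We call a pair $(i,j)$ *matched* if $a_j=y_i$.

The next lemma is a version of results of Xu and Gu (2023) and Kou et al. (2023b). We include a proof because our assumptions differ from theirs.

**Lemma 4.2 (Margins).** *For all $i$ and $t\ge0$,*
$$\frac{1+ht}{15}\le\frac1{g_i(t)}\le3(1+ht),\qquad \frac{hg_i(t)}5\le\Delta M_i(t)\le2hg_i(t).$$
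*If $(i,j)$ is matched and $u_{ij}(t)>0$, then $u_{ij}(t+1)>0$. For $t\ge1$,*
$$M_i(t)>0,\qquad M_i(t)=L(t)+O(1),\qquad L(t)/3\le\Lambda_i(t)\le30L(t).$$

For a matched pair, let $\tau_{ij}\in\{0,1,\dots,\infty\}$ be the first time at which $u_{ij}>0$. With $\Lambda_i(\infty)=\infty$, the lemma gives
$$c_{ij}(t)=\big(\Lambda_i(t)-\Lambda_i(\tau_{ij})\big)_+.\tag{9}$$
Define
$$\varphi_i(\lambda)=\frac1m\sum_{j\in J_{y_i}}\big(\lambda-\Lambda_i(\tau_{ij})\big)_+,\qquad\lambda\ge0.$$
This function is convex and vanishes at $0$. By Lemma 4.1(i), its slopes lie in $[\frac14-o(1),\frac12+o(1)]$. To measure the influence of the other samples, put
$$D_{ij}(t)=|u_{ij}(0)|+\sum_{\tau<t}|\Delta r_{ij}(\tau)|,\qquad \bar D_i(t)=\frac1m\sum_jD_{ij}(t).$$

**Lemma 4.3 (Coefficients).** *For all $t\ge1$ and all $i,j,k$:*

*(a) $D_{ij}(t)=o(L(t))$ and $\|(D_{ij}(t))_i\|\le C\kappa\sqrt n\,L(t)$.*

*(b) If $(i,j)$ is not matched, then $c_{ij}(t)\le D_{ij}(t)+hg_i(0)$.*

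*(c) $|M_i(t)-\varphi_i(\Lambda_i(t))|\le\bar D_i(t)$.*

*(d) $\Lambda_k(t)\le2\Lambda_i(t)+h+o(L(t))$.*

### 4.3 Where Wrong Labels Are Stored

One positive preactivation, at any time, switches a matched pair on forever. We must therefore control the effect of $E$ uniformly in time, although the coefficients $c_{kj}(t)$ depend on $E$. The following deterministic inequality allows this. For a sequence $v$ on an interval of integers, let
$$\|v\|_{\rm BV}=\sup_t|v(t)|+\sum_t|\Delta v(t)|.$$

**Proposition 4.1 (Maximal inequality).** *If $\|v_k\|_{\rm BV}\le V$ for every $k\in[n]$, then*
$$\sum_{i=1}^n\sup_t\Big|\sum_kE_{ik}v_k(t)\Big|\le CVn\sqrt{n/p}.$$

The amount of signal in neuron $j$ is measured by
$$\nu_j(t)=\frac1{nL(t)}\sum_ky_ky_k^\star c_{kj}(t).$$

**Lemma 4.4 (The signal dominates).** *For every $j$ there is a set $\mathcal X_j\subset[n]$ of size $o(n)$ such that, for all $i\notin\mathcal X_j$ and all $t\ge1$,*
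$$u_{ij}(t)=a_jy_ic_{ij}(t)+\kappa L(t)\big(a_jy_i^\star\nu_j(t)+o(1)\big).\tag{10}$$

While $\nu_j$ is positive, (10) pushes matched clean samples toward activation and matched polluted samples away from it. This pattern in turn keeps $\nu_j$ positive.

**Lemma 4.5 (Activation pattern).** *We have $\nu_j(t)\ge\beta/7$ for all $j$ and $t\ge1$. If $(i,j)$ is matched, $i\notin\mathcal X_j$ and $B_{ij}=0$, then $\tau_{ij}=1$ when $i$ is clean and $\tau_{ij}=\infty$ when $i$ is polluted.*

A typical polluted sample thus uses half as many neurons as a clean one. Their margins agree to leading order, so its coefficient must be twice as large.

**Lemma 4.6 (Trained neurons).** *The representation (2) holds for all $j$ and all $t\ge t_n$.*

### 4.4 Generalization

Fix $t\ge t_n$ and a test label $y$, and let $x=y\mu+z$. Probabilities in this subsection refer to $z$ alone. An event is *negligible* if its probability is at most $e^{-\lambda_nS}$ for a deterministic sequence $\lambda_n\to\infty$ that does not depend on $t$.

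Put $\xi=Q^\top z\sim N(0,I_n)$ and
$$A=b+\frac1{\sqrt{nS}}\sum_{i:y_i=y}\xi_i,\qquad A'=-b+\frac1{\sqrt{nS}}\sum_{i:y_i=-y}\xi_i.$$
If $\eta_s>0$, let $\Pi_s$ be the orthogonal projection onto the vectors that are supported on $\mathcal P_s$ and have sum zero. If $\eta_s=0$, let $\Pi_s=0$. With $\varepsilon_j=(\varepsilon_{ij})_i$, define
$$G_j=\frac{\langle\Pi_{a_j}\varepsilon_j,\xi\rangle}{\sqrt{nS}}.$$
By orthogonality, $A$, $A'$ and the vector $(G_j)_j$ are independent. The variances of $A$ and $A'$ are $(\pi_y+o(1))/S$ and $(\pi_{-y}+o(1))/S$.

**Lemma 4.7 (Preactivations on a test point).** *Up to a common positive factor, $\langle w_j^{(t)},x\rangle$ equals $A+G_j+R_j$ for $j\in J_y$, and $A'+G_j+R_j$ for $j\in J_{-y}$. For every fixed $\delta>0$, the event $\max_j|R_j|>\delta$ is negligible.*

Define
$$Y_s(a)=\sum_{j\in J_s}(a+G_j+R_j)_+.$$
The test point is classified correctly exactly when $Y_y(A)>Y_{-y}(A')$. In the next two lemmas $\delta>0$ is fixed, and the conclusions hold with probability tending to one over the training.

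**Lemma 4.8 (Spread of the neurons).**

*(a) Outside a negligible event, $\frac1m\sum_j|G_j|\le\delta$ and $\max_jG_j\le S$.*

*(b) With probability $1-o(1)$, $\max_{j\in J_s}G_j\le\sqrt{2\theta\eta_s}+\delta$ for both signs $s$.*

*(c) Suppose $\theta\eta_s>0$, and let $N_s(v)=|\{j\in J_s:G_j\ge v\}|$. Outside a negligible event, for all $v\ge0$,*
$$\Big|\frac{\log(1+N_s(v))}S-\Big(\theta-\frac{v^2}{2\eta_s}\Big)_+\Big|\le\delta.$$

**Lemma 4.9 (Which sign wins).** *Outside a negligible event, $Y_s(a)>Y_{-s}(a')$ for both signs $s$ and all $a,a'\in[-2,2]$ that satisfy either of the following.*

*(i) $a\ge\delta$ and $a\ge a'+\delta$.*

*(ii) $\theta\eta_s>0$, $a'\le-\delta$, and, with the convention $|a'|/0=\infty$,*
$$\frac{a_-}{\sqrt{\eta_s}}+\delta\le\min\Big\{\sqrt{2\theta},\ \frac{|a'|}{\sqrt{\eta_{-s}}}\Big\}.$$

## 5 PROOF OF MAIN RESULTS

Parts 1 and 2 of Theorem 3.1 follow from Lemmas 4.2 and 4.6. We prove the two bounds in (3) for a fixed small $\delta>0$, and then let $\delta\to0$. Note that $\Gamma\le1/2$.

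*Proof of the upper bound in (3).* Fix $y$. The event $\max(|A|,|A'|)>2$ has probability at most $4e^{-S}$ and can be ignored. Consider the conditions
$$A>-\sqrt{2\theta\eta_y}+\delta,\qquad A-A'>\delta,\qquad \frac A{\sqrt{\eta_y}}-\frac{A'}{\sqrt{\eta_{-y}}}>\delta,\tag{11}$$
where the third is imposed only if $\theta\eta_+\eta_->0$. We check that they allow us to apply Lemma 4.9 with parameter $\delta/2$ and $(s,a,a')=(y,A,A')$.

If $A\ge\delta/2$, case (i) applies. Otherwise (11) gives $\sqrt{2\theta\eta_y}>\delta/2$ and $A'<-\delta/2$. When $A\ge0$, these two inequalities give case (ii). When $A<0$, case (ii) follows from the first and third conditions in (11).

Outside a negligible event, an error therefore requires one of the conditions (11) to fail. Each failure is a half-plane for the Gaussian pair $(A,A')$. As $\delta\to0$, the exponents of their probabilities tend to
$$\frac{(b+\sqrt{2\theta\eta_y})^2}{2\pi_y},\qquad \frac{(2b)^2}{2(\pi_++\pi_-)}=\Gamma_2,\qquad \frac{b^2(\eta_+^{-1/2}+\eta_-^{-1/2})^2}{2(\pi_+/\eta_++\pi_-/\eta_-)}=\Gamma_3.$$
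Each is at least $\Gamma$. □

*Proof of the lower bound in (3).* Put
$$\mathcal R_y(a,a')=\frac{(a-b)^2}{2\pi_y}+\frac{(a'+b)^2}{2\pi_{-y}}.$$
A fixed open box contains $(A,A')$ with probability $\exp(-(\inf_{\rm box}\mathcal R_y+o(1))S)$. For each term of $\Gamma$ we give one test label and an event that forces an error, outside a negligible event.

For $\Gamma_1$, choose $y$ attaining the minimum. Suppose that
$$A\le-\sqrt{2\theta\eta_y}-2\delta,\qquad \max_{j\in J_y}G_j\le\sqrt{2\theta\eta_y}+\delta.$$
Then $Y_y(A)=0$ whenever $\max_j|R_j|\le\delta$. By independence and Lemma 4.8(b), the exponent of this event tends to $\Gamma_1$ as $\delta\to0$.

For $\Gamma_2$, choose $y$ with $\pi_y\le1/2$ and put $a_0=b(1-2\pi_y)\ge0$. Then $\mathcal R_y(a_0,a_0)=\Gamma_2$. On the box
$$A-a_0\in(0,\delta),\qquad A'-a_0\in(2\delta,3\delta),$$
Lemma 4.9(i) gives $Y_{-y}(A')>Y_y(A)$.

The term $\Gamma_3$ matters only if $\theta\eta_+\eta_->0$ and $\Gamma_3<\min(\Gamma_1,\Gamma_2)$. The minimum of $\mathcal R_y(-v\sqrt{\eta_y},-v\sqrt{\eta_{-y}})$ over $v\in\mathbb R$ equals $\Gamma_3$. Replacing $y$ by $-y$ changes the sign of the minimizer, so we choose $y$ for which it satisfies $v\ge0$. Since $\Gamma_3<\Gamma_1$, we have $v<\sqrt{2\theta}$. Since $\Gamma_3<1/2$, the minimizing point lies in $(-2,2)^2$. Consider the box
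$$-\frac{A'}{\sqrt{\eta_{-y}}}\in(v+\delta,v+2\delta),\qquad -\frac A{\sqrt{\eta_y}}\in(v+3\delta,v+4\delta).$$
For small $\delta$, Lemma 4.9(ii) with parameter $\delta\sqrt{\eta_y}$ gives $Y_{-y}(A')>Y_y(A)$ on this box. □

*Proof of Corollary 3.1.* If $\eta=0$, then $\Gamma_1=1/4$, $\Gamma_2=1/2$, and all $G_j$ vanish. For either test label, every neuron is inactive when $A\le-\delta$, $A'\le-\delta$ and $\max_j|R_j|\le\delta$. Each class therefore gives probability at least $e^{-(1/4+o(1))S}$ to a zero hidden layer. Any prediction made at zero is wrong for one of the two classes. □

*Proof of Corollary 3.2.* For balanced pollution, $\pi_\pm=1/2$, and $\Gamma_3=\Gamma_2$ whenever $\Gamma_3$ is present. This gives (4).

The first term of (4) exceeds $1/4$ exactly when $0<\eta<\theta$. The second does so exactly when $\eta<(2-\sqrt2)/4$.

The first term is maximized at $\eta=\theta/4$. It is the smaller term there when $\frac12+\frac\theta4\le\sqrt2(\frac12-\frac\theta4)$, that is, when $\theta\le6-4\sqrt2$.

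If $\eta=1/(16\theta)$, then $\sqrt{\theta\eta}=1/4\ge(\sqrt2-1)b$, so the second term is the smaller one. □

## 6 CONCLUSION

We computed the test error exponent of a two-layer ReLU network trained by gradient descent on a Gaussian mixture with polluted labels. Clean labels make the neurons of each sign nearly identical, and the region where all of them are inactive halves the exponent. Memorized wrong labels make the neurons differ, and in a wide network they recover nearly all of the loss.

Our proofs leave three questions open. (i) Is $\Gamma$ the same for other isotropic noise laws? (ii) What is the exponent for unbalanced pollution with $\eta<1/2$ that violates (1d)? (iii) Does the benefit survive when biases or the second layer are trained?

## A PROOF OF LEMMA 4.1

We will use that $\|\mu\|^4=Sp/n\ge n$ for large $n$.

(i) The sizes of $\mathcal P_s$, $\mathcal C_s$ and $J_s$ follow from the assumption on the labels and the law of large numbers. Given the sample, the variables $\mathbf 1\{a_j=s\}B_{ij}$ are i.i.d. Bernoulli$(1/4)$ in $j$. Hoeffding's inequality and a union bound over $i$ apply because $m/\log n\to\infty$.

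(ii) Fix $q$ indices and let $u\le\sqrt p$. The corresponding principal submatrix of $E$ has norm at most $C(\sqrt q+u)/\sqrt p$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.6.1). Take $u^2=2q\log(en/q)$. The total failure probability is at most $2\sum_{q\le n}(en/q)^{-q}\to0$. Also, with probability tending to one,
$$\max_i|\langle\mu,z_i\rangle|\le2\|\mu\|\sqrt{\log n}=o(\|\mu\|^2),$$
which gives the bound on $F$. In particular, (6) holds.

(iii) Given a sample satisfying (6), $u_{ij}(0)$ is centered Gaussian with variance at most $2\alpha^2$. Hence, with probability tending to one,
$$\max_{i,j}|u_{ij}(0)|\le C\alpha\sqrt{\log(mn)}=o(\alpha\|\mu\|^2)=o(h\kappa).$$
The bound on the norms $\|w_j^{(0)}\|$ fails with probability at most $me^{-cp}$.

(iv) Put $\chi_j=Q^\top w_j^{(0)}/\omega_{\rm init}$. Given the labeled sample and the $a_j$, these vectors are i.i.d. $N(0,I_n)$. Let $\varepsilon_{ij}=\operatorname{sign}(\chi_j)_i$. The sign of $u_{ij}(0)$ is that of $(K^{1/2}\chi_j)_i$. It can differ from $\varepsilon_{ij}$ only if
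$$|(\chi_j)_i|\le\sqrt\kappa\qquad\text{or}\qquad|((K^{1/2}-I)\chi_j)_i|>\sqrt\kappa.$$
Since $\log m=o(n)$, Hoeffding's inequality and a union bound show that the first case occurs for $o(n)$ indices $i$, simultaneously for all $j$. Also $\max_j\|\chi_j\|\le2\sqrt n$ with probability tending to one. By (6), the second case then occurs for at most $C\kappa n$ indices. The sums of the $\varepsilon_{ij}$ are bounded by Hoeffding's inequality and the same union bound. □

## B PROOF OF LEMMAS 4.2 AND 4.3

*Proof of Lemma 4.2.* By Lemma 4.1(iii), $M_i(0)=o(h)$, so $1/g_i(0)=2+o(1)$. We argue by induction on $t$. Suppose that the bounds on $1/g_i$ hold up to time $t$. At all these times $g_k\le45g_i$, so (6) and (8) give
$$a_jy_i\Delta u_{ij}=hg_i\big(\mathbf 1\{u_{ij}>0\}+o(1)\big).$$
In particular, a matched pair that is active remains active.

Each term $a_jy_i\Delta(u_{ij})_+$ lies between $-o(hg_i)$ and $(1+o(1))hg_i$. It equals $(1+o(1))hg_i$ for the $m/4+o(m)$ matched neurons with $B_{ij}=1$. This proves the bounds on $\Delta M_i$ up to time $t$.

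It follows that $M_i(t)\ge M_i(0)$, so $e^{M_i(t)}g_i(t)=1-g_i(t)\in[1/3,1]$. Therefore
$$\Delta(1/g_i)(t)=e^{M_i(t)}\big(e^{\Delta M_i(t)}-1\big)\in[h/15,\,3h],$$
which closes the induction.

For the last assertions, note that $M_i(1)\ge hg_i(0)/5-o(h)>0$, and that $e^{M_i(t)}$ lies between $(1+ht)/45$ and $3(1+ht)$. The bounds on $\Lambda_i$ follow from
$$\Delta L(t)\le\frac h{1+ht}\le2\Delta L(t).\qquad\square$$

*Proof of Lemma 4.3.* (a) Lemma 4.2 gives $0\le\Delta c_{kj}\le C\Delta L$. By (6), $\Delta r_{ij}=o(\Delta L)$ and $\|(\Delta r_{ij})_i\|\le C\kappa\sqrt n\,\Delta L$. Sum over time, and use $u_{ij}(0)=o(\kappa L(1))$.

(b) If the pair is never active before time $t$, then $c_{ij}(t)=0$. Otherwise let $\tau<t$ be the last time at which it is active. By (8), $c_{ij}(\tau)\le D_{ij}(t)$. Moreover, $c_{ij}(t)=c_{ij}(\tau)+hg_i(\tau)$, and $g_i$ is decreasing.

(c) By (8), a matched pair satisfies $|(u_{ij})_+-c_{ij}|\le D_{ij}$, and any other pair satisfies $(u_{ij})_+\le D_{ij}$. Average over $j$ and use (9).

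(d) By (a), (c) and the slope bounds for $\varphi_i$, there is a sequence $\delta_n\to0$ such that, for all $i$ and $t\ge1$,
$$\Lambda_i/4-\delta_nL\le M_i\le\Lambda_i/2+\delta_nL.$$
If $\Lambda_k-2\Lambda_i>8\delta_nL$ at some time, then $M_k>M_i$. Hence $g_k<g_i$, and $\Lambda_k-2\Lambda_i$ decreases at that step. No step increases it by more than $h$. By induction, $\Lambda_k-2\Lambda_i\le8\delta_nL+h$ at all times. □

## C ANALYSIS OF THE ACTIVATION PATTERN

### C.1 Proof of Proposition 4.1

The proof adapts the bisection argument for random tournaments of Fernandez de la Vega (1983).

By monotone convergence we may assume that the time interval is finite. Choose times $t_i$ and signs $\sigma_i$ attaining the suprema. For each $k$, summation by parts gives
$$\Big|\sum_i\sigma_iE_{ik}v_k(t_i)\Big|\le V\max_{t'}\Big|\sum_{i:t_i\ge t'}\sigma_iE_{ik}\Big|.$$
It therefore suffices to bound
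$$\sum_{i,k}\sigma_i\sigma'_kE_{ik}\mathbf 1\{t'_k\le t_i\}\tag{12}$$
for arbitrary times $t'_k$ and signs $\sigma'_k$.

List the $n$ rows and the $n$ columns in order of their times, placing columns first in a tie. The pairs counted in (12) are those whose column precedes their row. Bisect the list recursively into nearly equal halves. Each counted pair is separated by exactly one bisection.

At depth $d$, at most $2^d$ blocks are split, and each has at most $4n2^{-d}$ items. A block contributes the signed sum of $E_{ik}$ over the columns in its first half and the rows in its second half. By Lemma 4.1(ii), this is at most
$$Cn2^{-d}\sqrt{n2^{-d}(d+1)/p}.$$
Summing over blocks and depths bounds (12) by
$$Cn\sqrt{n/p}\,\sum_{d\ge0}2^{-d/2}\sqrt{d+1}\le C'n\sqrt{n/p}.\qquad\square$$

### C.2 Proof of Lemma 4.4

Fix $j$ and insert (5) into (8). The rank-one term gives $\kappa L(t)a_jy_i^\star\nu_j(t)$. The contributions of $F$ and of $u_{ij}(0)$ are $o(\kappa L(t))$.

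For a sequence of vectors $v(t)$ on a time interval, define the seminorm
$$\mathcal N(v)=\sum_i\sup_t\Big|\sum_kE_{ik}y_kv_k(t)\Big|.$$
By Markov's inequality, it is enough to prove $\mathcal N(v)=o(n\kappa)$ for $v_k(t)=c_{kj}(t)/L(t)$, $t\ge1$. We first show that this bound holds for three types of sequences.

*Type 1: $\|v_k\|_{\rm BV}\le C$ for all $k$.* Proposition 4.1 gives $\mathcal N(v)\le Cn\kappa/\sqrt S$.

*Type 2: $\|v(t)\|\le C\kappa\sqrt n$ for all $t$.* Here
$$\mathcal N(v)\le Cn\|E\|\kappa\sqrt n\le Cn\kappa\cdot n/\sqrt p.$$

*Type 3: $v=d/L$ on $\{t:L(t)\ge1\}$, where $|d_k|\le C$ and $|\Delta d_k|\le C\Delta L$.* For an integer $l\ge1$, consider the window $\{t:l\le L(t)<l+1\}$. Bound the supremum of $|\sum_kE_{ik}y_kd_k(t)|$ over this window by its first value plus the absolute values of its increments. By the triangle inequality, the vector of these suprema has Euclidean norm at most $C\|E\|\sqrt n$. Hence
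$$\sum_i\sup_t\Big|\sum_kE_{ik}y_kv_k(t)\Big|^2\le Cn\|E\|^2\sum_{l\ge1}l^{-2}.$$
The Cauchy–Schwarz inequality gives $\mathcal N(v)\le Cn\kappa/\sqrt S$.

We now decompose $c_{kj}/L$ into these types, separately on the time intervals $\{t\ge1:L<1\}$ and $\{L\ge1\}$. We use that $\|\cdot\|_{\rm BV}$ is submultiplicative and that bounded monotone sequences have bounded BV norm.

*Unmatched coordinates.* Write
$$\frac{c_{kj}}L=\frac{\min(c_{kj},h)}h\cdot\frac hL+\frac{(c_{kj}-h)_+}L.$$
The first term is a product of bounded monotone sequences, so it has type 1. The second has type 2 by Lemma 4.3(a) and (b).

*Matched coordinates, $L<1$.* By (9),
$$\frac{c_{kj}}L=\frac{\Lambda_k}L\Big(1-\frac{\Lambda_k(\tau_{kj})}{\Lambda_k}\Big)_+.$$
The second factor is monotone and lies in $[0,1]$. On this interval $ht\le2$, and Lemma 4.2 gives $|\Delta g_k|\le2h$. Therefore
$$\frac{\Delta\Lambda_k(t)}{\Delta L(t)}=g_k(0)+O(h(t+1)),\qquad \frac{\Lambda_k(t)}{L(t)}=g_k(0)+O(ht).$$
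It follows that
$$\Delta\Big(\frac{\Lambda_k}L\Big)(t)=\frac{\Delta L(t)}{L(t+1)}\Big(\frac{\Delta\Lambda_k(t)}{\Delta L(t)}-\frac{\Lambda_k(t)}{L(t)}\Big)=O(h).$$
There are $O(1/h)$ such steps, so these coordinates have type 1.

*Matched coordinates, $L\ge1$.* Define
$$\psi_k(u)=\big(\varphi_k^{-1}(u)-\Lambda_k(\tau_{kj})\big)_+.$$
This function is $5$-Lipschitz, and $c_{kj}=\psi_k(\varphi_k(\Lambda_k))$. Write
$$\frac{c_{kj}}L=\frac{\psi_k(L)}L+\frac{\psi_k(\varphi_k(\Lambda_k))-\psi_k(M_k)}L+\frac{\psi_k(M_k)-\psi_k(L)}L.$$
The first term is the product of $\varphi_k^{-1}(L)/L$ and $(1-\Lambda_k(\tau_{kj})/\varphi_k^{-1}(L))_+$. Both factors are bounded and monotone, because $\varphi_k^{-1}$ is increasing, concave and zero at $0$. So it has type 1. The second term has type 2 by Lemma 4.3(a) and (c). The third has type 3 by Lemma 4.2. □

### C.3 Proof of Lemma 4.5

We prove $\nu_j(T)\ge\beta/7$ by induction on $T$. Write $s=a_j$, and note that $\beta\le2b$. By Lemma 4.1(iv), the sum of $B_{ij}$ over each of the sets $\mathcal C_\pm,\mathcal P_\pm$ is half the size of that set, up to $o(n)$.

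For $T=1$ we have $c_{ij}(1)=(\frac12+o(1))hB_{ij}$. Hence $\nu_j(1)=b/2+o(1)\ge\beta/7$.

Let $T\ge2$, and suppose the bound holds at times $1,\dots,T-1$. Consider a matched pair with $i\notin\mathcal X_j$ and $B_{ij}=0$.

- If $i$ is clean, (10) gives $u_{ij}(1)>0$, so $\tau_{ij}=1$.
- If $i$ is polluted, then $\tau_{ij}\ge T$. Otherwise $c_{ij}(\tau_{ij})=0$ and (10) would give $u_{ij}(\tau_{ij})<0$.

Thus, for $i\notin\mathcal X_j$,
$$c_{ij}(T)=\begin{cases}\Lambda_i(T)-(1-B_{ij})\Lambda_i(1),&i\in\mathcal C_s,\\ B_{ij}\Lambda_i(T),&i\in\mathcal P_s.\end{cases}\tag{13}$$
For the unmatched samples, the first step and Lemma 4.3(b) give
$$c_{ij}(T)\ge hg_i(0)B_{ij}\quad(i\in\mathcal C_{-s}),\qquad c_{ij}(T)\le hg_i(0)+o(L(T))\quad(i\in\mathcal P_{-s}).\tag{14}$$
The samples in $\mathcal X_j$ contribute $o(1)$ to $\nu_j(T)$.

Suppose first that $T\le h^{-1/2}$. Then $L(T)=(1+o(1))hT$ and $\Lambda_i(T)=(\frac12+o(1))hT$. Adding the contributions of the four sets gives
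$$\begin{aligned}2T\nu_j(T)&\ge(\tfrac12-\eta_{-s})(T-\tfrac12)-\tfrac12\eta_sT+\tfrac12(\tfrac12-\eta_s)-\eta_{-s}-o(T)\\&=(1-\tfrac32\eta-\eta_{-s})+(T-2)(\tfrac12-\eta_{-s}-\tfrac12\eta_s)-o(T)\\&\ge\beta+(T-2)b-o(T).\end{aligned}$$
Hence $\nu_j(T)\ge\beta/4-o(1)$.

Suppose next that $T>h^{-1/2}$, so that $h=o(L(T))$. Let $\lambda=\min_i\Lambda_i(T)\ge L(T)/3$. By Lemma 4.3(d), every $\Lambda_i(T)$ is at most $2\lambda+o(L(T))$. Then (13) and (14) give
$$L(T)\nu_j(T)\ge(\tfrac12-\eta_{-s})\lambda-\tfrac12\eta_s\cdot2\lambda-o(L(T))=b\lambda-o(L(T)).$$
Hence $\nu_j(T)\ge\beta/6-o(1)$.

The error terms do not depend on $T$, so the induction closes. The two observations about $\tau_{ij}$ now hold for every $T$, which proves the rest of the lemma. □

### C.4 Proof of Lemma 4.6

Choose $\delta_n\to0$ with $|\mathcal X_j|\le\delta_nn$ for all $j$. Let $\mathcal X$ be the set of samples that belong to more than $\sqrt{\delta_n}\,m$ of the sets $\mathcal X_j$. Then $|\mathcal X|\le\sqrt{\delta_n}\,n$.

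Let $t\ge t_n$, so that $L=L(t)\to\infty$. For $i\notin\mathcal X$, Lemma 4.5 shows that $\varphi_i(\Lambda_i)$ equals $\Lambda_i/2+o(L)$ if $i$ is clean, and $\Lambda_i/4+o(L)$ if $i$ is polluted. Lemmas 4.2 and 4.3 give $\varphi_i(\Lambda_i)=L+o(L)$. Thus $\Lambda_i=(2+o(1))L$ in the first case, and $\Lambda_i=(4+o(1))L$ in the second.

Now use (13) and Lemma 4.3(b). For $i\notin\mathcal X\cup\mathcal X_j$, the coefficient $a_jy_ic_{ij}(t)/(2L)$ is within $o(1)$ of $1$ on $\mathcal C_{a_j}$, of $2B_{ij}$ on $\mathcal P_{a_j}$, and of $0$ elsewhere. All coefficients are bounded, so the vector $e_j$ of deviations from these values has norm $o(\sqrt n)$.

By (7), the representation (2) holds with
$$\rho_j^{(t)}=Xe_j+\frac{p\sqrt m}{2L}\,w_j^{(0)}.$$
The first term satisfies both required bounds, since $\|X\|\le\sqrt{2p}$ and $|\langle x_i,\mu\rangle|\le2\|\mu\|^2$. The second has norm at most $\alpha p/L\le n$. It also satisfies both bounds, since $n=o(p)$ and $\|\mu\|\to\infty$. □

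## D ANALYSIS OF GENERALIZATION

### D.1 Proof of Lemma 4.7

Let $\tilde w_j$ be the bracket in (2), and recall that $n\|\mu\|^2=\sqrt{npS}$. The bound on $F_{ii}$ gives $\langle x_i,\mu\rangle=(y_i^\star+o(1))\|\mu\|^2$. By Lemma 4.1(i) and (iv),
$$\frac{\langle\tilde w_j,y\mu\rangle}{n\|\mu\|^2}=a_jy\big(\tfrac12-\eta_{-a_j}-\eta_{a_j}\big)+o(1)=a_jyb+o(1).$$

Put $v_j=(\mathbf 1\{y_i=a_j\})_i+\Pi_{a_j}\varepsilon_j$. By the same two parts of Lemma 4.1, the vector of coefficients displayed in (2) is within $o(\sqrt n)$ of $v_j$. Since $X=\sqrt p\,QK^{1/2}$ and $\|K^{1/2}-I\|=o(1)$, we obtain
$$\tilde w_j=\sqrt p\,Qv_j+\sqrt{np}\,\rho'_j,\qquad\|\rho'_j\|=o(1).$$
Dividing $\langle\tilde w_j,x\rangle$ by $\sqrt{npS}$ gives the stated representation, with
$$R_j=o(1)+\langle\rho'_j,z\rangle/\sqrt S.$$
The last term is centered Gaussian with variance $o(1/S)$. A union bound over $m=e^{O(S)}$ neurons completes the proof. □

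### D.2 Proof of Lemma 4.8

Condition on the labeled sample and on the $a_j$, with set sizes as in Lemma 4.1(i). The signs $\varepsilon_{ij}$ are then i.i.d. We intersect the events obtained below with $\mathcal E$ afterwards.

(a) Each $G_j$ is centered Gaussian with variance at most $1/S$, so $\max_jG_j>S$ is negligible. Next, $\frac1m\sum_jG_j^2=\xi^\top\Sigma\xi/S$, where
$$\Sigma=\frac1{mn}\sum_j(\Pi_{a_j}\varepsilon_j)(\Pi_{a_j}\varepsilon_j)^\top.$$
We have $\operatorname{tr}\Sigma\le1$ and $\mathsf E_\varepsilon\operatorname{tr}\Sigma^2\le1/m+1/n$. Hence $\|\Sigma\|=o(1)$ with probability tending to one. The function $(\xi^\top\Sigma\xi)^{1/2}$ has mean at most $1$ and is $\|\Sigma\|^{1/2}$-Lipschitz. By Gaussian concentration, it exceeds $\delta\sqrt S$ with probability at most
$$\exp\Big(-\frac{(\delta\sqrt S-1)^2}{2\|\Sigma\|}\Big),$$
which is negligible. The Cauchy–Schwarz inequality finishes the proof of (a).

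(b) For $j\in J_s$, the variance of $G_j$ is at most $(\eta_s+o(1))/S$. Apply a union bound with $m=e^{(\theta+o(1))S}$.

(c) Since $\theta>0$, (1b) gives $S=o(n)$. Fix $v\in(0,\sqrt{2\theta\eta_s})$ and a small $\gamma>0$. Write $n_s=|\mathcal P_s|$ and $\zeta=\Pi_s\xi$. Choose $H\ge1$ such that $\mathsf E[\xi_1^2\mathbf 1\{|\xi_1|\le H\}]>1-\gamma$, and let $U=\{i\in\mathcal P_s:|\xi_i|\le H\}$.

By Chernoff bounds, the following hold outside an event of probability $e^{-cn}$, which is negligible:
$$\sum_{i\in\mathcal P_s}\xi_i^2\le(1+\gamma)n_s,\qquad \sum_{i\in U}\xi_i^2\ge(1-\gamma)n_s,\qquad \Big|\frac1{n_s}\sum_{i\in\mathcal P_s}\xi_i\Big|\le\frac\gamma{2H}.$$
They imply $\|\zeta\|^2\le(1+\gamma)n_s$, $\sum_{i\in U}\zeta_i^2\ge(1-2\gamma)n_s$, and $|\zeta_i|\le H+1$ on $U$.

Fix such a $\xi$, and regard the signs as random. Then $N_s(v)$ is binomial with $|J_s|$ trials and success probability
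$$q=\mathsf P_\varepsilon\big(\langle\varepsilon_j,\zeta\rangle\ge v\sqrt{nS}\big).$$
Hoeffding's inequality bounds $q$ from above. For the lower bound we use Kolmogorov's inequality (Ledoux and Talagrand, 1991, Lemma 8.1):

> For each $\gamma>0$ there are $C_\gamma,c_\gamma>0$ with the following property. If independent centered variables are bounded by $H'$ and have total variance $\sigma^2$, and if $C_\gamma\sigma\le u\le c_\gamma\sigma^2/H'$, then their sum exceeds $u$ with probability at least $\exp(-(1+\gamma)u^2/(2\sigma^2))$.

This applies to $\sum_{i\in U}\varepsilon_{ij}\zeta_i$ with $u=v\sqrt{nS}$, because $S\to\infty$ and $S=o(n)$. The sum over the remaining indices is independent and symmetric. Therefore
$$\frac12\exp\Big(-\frac{(1+\gamma)v^2nS}{2(1-2\gamma)n_s}\Big)\le q\le\exp\Big(-\frac{v^2nS}{2(1+\gamma)n_s}\Big).$$

For small $\gamma$, the number $S^{-1}\log(|J_s|q)$ is thus as close as we wish to $\theta-v^2/(2\eta_s)>0$. By the binomial Chernoff bound, $N_s(v)$ is within a factor $2$ of $|J_s|q$, except with probability at most $2\exp(-e^{cS}/8)$.

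The estimate in (c) at this $v$ therefore fails with joint probability at most $e^{-\lambda_nS}$ over $(\varepsilon,\xi)$, for some $\lambda_n\to\infty$. By Markov's inequality, with probability tending to one over $\varepsilon$, it fails with probability at most $e^{-\lambda_nS/2}$ over $\xi$.

Apply this with $\delta/3$ in place of $\delta$ on a fine finite grid in $(0,\sqrt{2\theta\eta_s})$. The estimate extends to all $v\ge0$, because $N_s$ is monotone, $0\le N_s\le m$, and the limiting function is continuous. □

### D.3 Proof of Lemma 4.9

Apply Lemmas 4.7 and 4.8 with a parameter $\delta'>0$ that is small in terms of $\delta$, $\theta$ and $\eta_\pm$.

In case (i) we have
$$Y_s(a)\ge|J_s|(a-\delta')-\sum_{j\in J_s}|G_j|,\qquad Y_{-s}(a')\le|J_{-s}|(a'_++\delta')+\sum_{j\in J_{-s}}|G_j|.$$
Since $a-a'_+\ge\delta$, the difference is at least $m(\delta/2-2\delta'-o(1))>0$.

In case (ii), put $v=a_-+2\delta'$ and $v'=|a'|-\delta'$. Every $j\in J_s$ with $G_j\ge v$ contributes at least $\delta'$ to $Y_s(a)$. A neuron $j\in J_{-s}$ contributes to $Y_{-s}(a')$ only if $G_j\ge v'$, and then it contributes at most $G_j\le S$. Hence
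$$Y_s(a)\ge\delta'N_s(v),\qquad Y_{-s}(a')\le S\,N_{-s}(v').\tag{15}$$
For small $\delta'$, the hypothesis gives
$$\frac v{\sqrt{\eta_s}}+\frac\delta2\le\min\Big\{\sqrt{2\theta},\ \frac{v'}{\sqrt{\eta_{-s}}}\Big\}.$$
If $\eta_{-s}>0$, it follows that
$$\theta-\frac{v^2}{2\eta_s}\ge\Big(\theta-\frac{v'^2}{2\eta_{-s}}\Big)_++\frac{\delta^2}8.$$
If $\eta_{-s}=0$, then $N_{-s}(v')=0$ and $\theta-v^2/(2\eta_s)\ge\delta^2/8$. In both cases Lemma 4.8(c) yields
$$1+N_s(v)\ge e^{(\delta^2/8-2\delta')S}\big(1+N_{-s}(v')\big).$$
Taking $\delta'<\delta^2/16$ and using (15), we obtain $Y_s(a)>Y_{-s}(a')$ for large $n$. □
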